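\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm}
\usepackage{algorithmic}
\let\labelindent\relax
\usepackage{enumitem}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\crit}{\hat v}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newtheorem{dfn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{whiteproof}{\par\noindent\qquad\textit{Proof:}}{\hfill$\square$\par}

\title{\LARGE \bf A square-root law for critic-supervised policy wrappers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CALF-Wrapper gives control to a learned \emph{base policy} whenever a fixed critic beats its best previous value. We ask how much control the best possible critic can give in this way. The answer follows from an inequality, with sharp constants, that bounds the number of records of any function of a random process by the irreversibility of the process. Consider a system with nondegenerate symmetric noise, sampled with period $h$ over a fixed duration. For every critic and every threshold, the critic grants an expected fraction $O(\sqrt h)$ of the steps, and deleting the critic changes the law of the state trajectory by $O(h^{1/4})$ in total variation. Both orders are attained. If each acceptance is held for a duration $\Delta$, the same laws hold with $\Delta$ in place of $h$.
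\end{abstract}

\section{INTRODUCTION}

Policies trained by reinforcement learning (RL) often earn high reward, but they come without a proof that they reach a goal set. \emph{CALF-Wrapper}, introduced by Bolychev et al.~\cite{wrapper}, pairs such a \emph{base policy} with a certified \emph{fallback policy}. Its predecessor~\cite{calf} refits a critic at every step, whereas the wrapper keeps the critic frozen. The base policy acts when the critic improves on a stored best value by a threshold $\nu$, or when a coin with decaying bias allows it. Both events occur finitely often, so goal reaching is inherited from the fallback.

This guarantee does not use the quality of the critic. The critic is there for performance, which raises a question: \emph{how much control can a frozen critic give to the base policy?}

The bound in~\cite{wrapper} is the range of the critic divided by $\nu$, and it says nothing once $\nu$ is small. Without noise, a small $\nu$ can indeed let the base policy act at almost every step. With noise, a smooth critic fluctuates like a random walk and seldom sets a record. However, a critic is an arbitrary function of a multidimensional state. A noisy trajectory never visits a state twice, so for each trajectory some critic increases along all of it. One may therefore hope that a well-designed critic does far better than a smooth one. We show that none does.

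\textit{Main idea:} A path that ends in a record, followed by the reversal of another such path, has a unique maximum at the junction. Thus record paths form at most a square root of all paths, in the sense of operators, and additional records require irreversibility.

\subsection{Key Contributions}
\begin{itemize}[leftmargin=1.5em]
\item A sharp record inequality for arbitrary critics and processes (Theorem~\ref{thm:records}). In particular, no function of a stationary reversible Markov chain has a larger expected discounted number of records than a symmetric random walk with continuous steps (Corollary~\ref{cor:markov}).
\item Bounds on the effect of the critic on the actions, trajectories and rewards of a noisy sampled system, uniform over all critics, thresholds and policies (Theorem~\ref{thm:wrapper}).
\item A continuous-time consequence: the record times of any continuous function of Brownian motion in $\R^d$ have dimension at most $1/2$ (Corollary~\ref{cor:bm}).
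\item Matching lower bounds, and an example showing that nondegeneracy is needed (Sections~\ref{sec:env} and~\ref{sec:results}).
\end{itemize}

\subsection{Related Work on Wrappers and Records}

\textit{Critic-supervised switching.} The theorems in~\cite{wrapper}, its extended version~\cite{journal} and the training-time variant~\cite{agency} concern goal reaching. Sensitivity to the threshold and to critic noise is studied experimentally in~\cite{journal}. Fast sampling is also known to harm $Q$-learning, because differences between action values vanish~\cite{tallec}. The effect found here is of another kind, since it survives any rescaling or redesign of the critic.

\textit{Record statistics.} Sparre Andersen's theorem~\cite{sa,feller} gives the square-root growth of the number of records of a symmetric one-dimensional walk~\cite{mz}. Extensions cover drift and many other solvable models~\cite{gms}, as well as exchangeable sign-invariant increments~\cite{bb}. The record set of fractional Brownian motion is treated in~\cite{bcsw}. These results use structure of the scalar increments that an arbitrary function of a Markov chain lacks. Splitting a path at its maximum is classical~\cite{feller,ddg}, and its operator form is the Wiener--Hopf or LU factorization~\cite{vigon}. We use it to obtain a norm bound that is uniform over all functions of the state, which to our knowledge is new.

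\textit{Irreversibility bounds.} Comparison of forward and backward paths bounds the displacement of a Markov chain~\cite{peyre}, and entropy production limits the speed at which a distribution can change~\cite{sfs}. Record times of integrated currents are studied in~\cite{garilli}. Theorem~\ref{thm:records} is in the same spirit, but it needs no metric and no regularity of the observable.

\section{PROBLEM STATEMENT}

This section defines the system, the wrapper and the quantities to be bounded. All functions are measurable.

\subsection{Markov Decision Process}

The state space is $\R^d$ with Euclidean norm $|\cdot|$. For a sampling period $h\in(0,1]$, the state evolves as
\begin{equation}\label{eq:system}
S_{t+1}=S_t+h f(S_t,A_t)+\sqrt h\,\xi_t .
\end{equation}
Given the past and the action $A_t$, the noise $\xi_t$ has density $\chi(S_t,\cdot)$. This is the Euler scheme for a controlled diffusion. An episode of $n$ steps has duration $T=nh$.

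\subsection{Policies and the Critic Test}

Algorithm~\ref{alg:wrapper} with $\ell=1$ is the CALF-Wrapper of~\cite{wrapper}. We also allow each pass of the test to be held for $\ell$ steps, that is, for a duration $\Delta=\ell h$. For a critic bounded above and uniformly summable $\rho_t$, the base policy still acts finitely often, so the goal-reaching argument of~\cite[Theorem~1]{wrapper} is unchanged. Our bounds need neither of these two conditions.

\begin{algorithm}[t]
\caption{CALF-Wrapper~\cite{wrapper} with a hold of $\ell$ steps}\label{alg:wrapper}
\begin{algorithmic}[1]
\REQUIRE stationary policies $\pi_b,\pi_f$; critic $\crit:\R^d\to\R$; threshold $\nu>0$; probabilities $\rho_t(s)$; integer $\ell\ge1$
\STATE $v_0^\dagger:=\crit(S_0)$
\FOR{$t=0,1,2,\dots$}
\STATE The test \emph{passes} at $t$ if $\crit(S_t)\ge v_t^\dagger+\nu$
\STATE $v_{t+1}^\dagger:=\crit(S_t)$ if it passes, else $v_{t+1}^\dagger:=v_t^\dagger$
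\STATE $I_t:=\mathbf 1\{\text{the test passed at some time in }(t-\ell,t]\}$
\STATE Draw $U_t$ uniformly from $[0,1]$
\STATE Draw $A_t$ from $\pi_b(\cdot\mid S_t)$ if $I_t=1$ or $U_t<\rho_t(S_t)$, and from $\pi_f(\cdot\mid S_t)$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

The indicator $I_t$ is a function of $S_0,\dots,S_t$. The number of steps \emph{granted by the critic} is $N_n:=\sum_{t<n}I_t$.

\begin{dfn}[Critic-Free Wrapper]
The \emph{critic-free wrapper} ignores $I_t$ and uses $\pi_b$ exactly when $U_t<\rho_t(S_t)$. In the conservative mode $\rho_t\equiv0$, it is the fallback policy.
\end{dfn}

\subsection{Records and Irreversibility}

\begin{dfn}[Record]
An index of a real sequence is a \emph{record} if its term strictly exceeds all earlier terms. The first index counts as a record. We write $M_n$ for the number of records of $\crit(S_0),\dots,\crit(S_n)$.
\end{dfn}

For $j<t$ we have $\crit(S_j)<v_{j+1}^\dagger+\nu\le v_t^\dagger+\nu$. Hence \emph{every pass is a record}, whatever the threshold.

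Let $\|\cdot\|$ denote the norm of $L^2(\R^d)$ and the operator norm. A \emph{reference} consists of functions $\phi,\psi\ge0$ with $\|\phi\|=\|\psi\|=1$ and a symmetric kernel $k\ge0$ whose integral operator $K$ has $\|K\|\le1$. It gives a path the weight
\[
W_n(s_0,\dots,s_n):=\phi(s_0)\,\psi(s_n)\prod_{t<n}k(s_t,s_{t+1}).
\]
The total weight is $\langle\phi,K^n\psi\rangle\le1$.

\begin{dfn}[Irreversibility]
Let $(S_t)$ be any process for which $(S_0,\dots,S_n)$ has a density $Q_n$ for each $n$. For a discount factor $\gamma\in(0,1)$, let $\tau$ be independent of the process, with $\PP[\tau=n]=(1-\gamma)\gamma^n$ for $n\ge0$. The \emph{irreversibility} of the process is
\[
H_\gamma:=\inf_{(\phi,k,\psi)}\E\log\frac{Q_\tau(S_0,\dots,S_\tau)}{W_\tau(S_0,\dots,S_\tau)}\in[0,\infty].
\]
\end{dfn}

\section{PROPOSED APPROACH}

We count records under a reference, and then transfer the count to the closed loop by a change of measure.

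\subsection{The Mechanism and Its Implications}

\subsubsection{Intuition}
Over $n$ steps, a reversible system in equilibrium produces $O(\sqrt n)$ records, and irreversibility $H$ allows $O(\sqrt{nH})$ more. In~\eqref{eq:system}, an action shifts the next state by $O(\sqrt h)$ standard deviations of the noise. It therefore adds only $O(h)$ to $H$, whichever policy chose it.

\subsubsection{Implication for Design}
At high sampling rates, the performance of the wrapper on such a system is decided by the probabilities $\rho_t$. Better training of the critic does not change this. A hold can restore the influence of the critic only if its physical duration stays bounded away from zero.

\subsection{Theoretical Analysis}

The first theorem assumes neither~\eqref{eq:system} nor the Markov property. Its proof works on any $\sigma$-finite measure space.

\begin{theorem}\label{thm:records}
For every process with joint densities, every critic $\crit$ and every $\gamma\in(0,1)$,
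\begin{equation}\label{eq:main}
\sum_{t\ge0}\gamma^t\,\PP[t\text{ is a record}]=\E M_\tau\le\frac{1+2\sqrt{H_\gamma}}{\sqrt{1-\gamma}}.
\end{equation}
\end{theorem}

\begin{proof}
The equality holds because $\PP[\tau\ge t]=\gamma^t$. Fix a reference with $H:=\E\log(Q_\tau/W_\tau)<\infty$.

\emph{Operators of paths.} Let $b\in(0,1)$ and $z=1-b^2$. For a function $\Theta\ge0$ on finite paths, define an operator $[\Theta]$ by
\begin{multline*}
([\Theta]w)(s_0):=\sum_{n\ge0}z^n\int\Theta(s_0,\dots,s_n)\,w(s_n)\\
\times\prod_{t<n}k(s_t,s_{t+1})\,ds_1\cdots ds_n ,
\end{multline*}
where the term $n=0$ is $\Theta(s_0)w(s_0)$. Let $\Theta^{\rev}$ be $\Theta$ evaluated on the reversed path, and put
\[
(\Theta\star\Theta')(s_0,\dots,s_n):=\sum_{j=0}^n\Theta(s_0,\dots,s_j)\Theta'(s_j,\dots,s_n).
\]
Since $k\ge0$, the norm $\|[\Theta]\|$ is monotone in $\Theta$. Tonelli's theorem, the symmetry of $k$ and $[1]=\sum_n z^nK^n$ give
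\begin{equation}\label{eq:rules}
[\Theta][\Theta']=[\Theta\star\Theta'],\quad[\Theta]^*=[\Theta^{\rev}],\quad\|[1]\|\le b^{-2}.
\end{equation}

\emph{The square root.} Let $\Gamma$ be the indicator that the last index of the path is a record of $\crit$. Then $\Gamma\star\Gamma^{\rev}$ counts the indices at which $\crit$ strictly exceeds its values at all other indices. There is at most one, so
\[
\|[\Gamma]\|^2=\|[\Gamma][\Gamma]^*\|\le\|[1]\|\le b^{-2}.
\]

\emph{Exponential moments.} A record remains a record when an initial part of the path is deleted. Hence every tuple of records $j_1\le\dots\le j_i$ contributes $1$ to $\Gamma^{\star i}\star1$. There are $\binom{M_n+i-1}{i}$ such tuples. Multiplying by $u^i$, with $0\le u<b$, and summing over $i\ge0$ yields
\begin{equation}\label{eq:mgf}
\sum_{n\ge0}z^n\!\int(1-u)^{-M_n}W_n\le\sum_{i\ge0}\frac{u^i}{b^{i+2}}=\frac1{b(b-u)}.
\end{equation}

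\emph{Change of measure.} Put $g=\sqrt{1-\gamma}$, $m=\E M_\tau$ and $\bar n=\E\tau=g^{-2}-1$. The left side of~\eqref{eq:mgf} is at least
\[
\E\left[\frac{z^\tau(1-u)^{-M_\tau}W_\tau}{g^2\gamma^\tau Q_\tau}\right].
\]
Jensen's inequality therefore gives
\begin{equation}\label{eq:jensen}
H\ge\bar n\log\frac{1-b^2}{1-g^2}-m\log(1-u)+\log\frac{b(b-u)}{g^2}.
\end{equation}

\emph{Choice of parameters.} Let $y=gm$. We must show that $y\le1+2\sqrt H$, so assume $y>1$. For $b\in[g,1)$ take $u=(mb-1)/(m-1)\in(0,b)$. The right side of~\eqref{eq:jensen} becomes
\[
\Psi(b)=\bar n\log\frac{1-b^2}{1-g^2}+(m-1)\log\frac{1-1/m}{1-b}+\log\frac b{gy}.
\]
From $\log x\ge1-1/x$ we get $\Psi(g)\ge y-1-\log y$. Moreover,
\[
(1-b)\Psi'(b)=m+\frac1b-2-\frac{2\bar nb}{1+b}\ge m+\frac1b-\frac{2b}{g^2}=:\theta(b),
\]
where the inequality is equivalent to $b\ge g$. The function $\theta$ is decreasing, and $\theta(g)>0$.

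Put $b_1=g(1+y)/2$. Since $m\le\bar n+1$, we have $gy\le1$ and $b_1<1$. Let $b_0$ be the largest point of $[g,b_1]$ with $\theta(b_0)\ge0$. Then $\Psi'\ge\theta$ on $[g,b_0]$ and $\theta<0$ on $(b_0,b_1]$, so
\begin{align*}
H&\ge\Psi(b_0)\ge y-1-\log y+\int_g^{b_1}\theta(b)\,db\\
&=\frac{y^2-1}4+\log\frac{1+y}{2y}\ge\frac{y^2-1}4-\frac{y-1}{y+1}\ge\frac{(y-1)^2}4 .
\end{align*}
Taking the infimum over references proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:markov}
Let $(S_t)$ be a stationary Markov chain such that $(S_0,S_1)$ has density $p$. Put $p^*(s,s')=p(s',s)$, and let $\sigma=\int p\log(p/p^*)$ be the entropy production rate. Then, for every critic,
\[
(1-\gamma)\sum_{t\ge0}\gamma^t\,\PP[t\text{ is a record}]\le\sqrt{1-\gamma}+\sqrt\sigma .
\]
\end{corollary}

\begin{proof}
Let $\mu$ be the stationary density and $\bar p=(p+p^*)/2$. Take $\phi=\psi=\sqrt\mu$ and $k(s,s')=\bar p(s,s')/\sqrt{\mu(s)\mu(s')}$, with $k=0$ where the denominator vanishes. Both marginals of $\bar p$ equal $\mu$, so $\|K\|\le1$ by the Cauchy--Schwarz inequality. Also $Q_n/W_n=\prod_{t<n}(p/\bar p)(s_t,s_{t+1})$. With $x=(p-p^*)/(p+p^*)$, symmetrization and power series give
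\[
\int p\log\frac p{\bar p}=\int\bar p\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le\frac14\int\bar p\sum_{j\ge1}\frac{2x^{2j}}{2j-1}=\frac\sigma4 .
\]
Thus $H_\gamma\le\sigma/(4(1-\gamma))$, and Theorem~\ref{thm:records} applies.
\end{proof}

We now return to the wrapper.

\begin{theorem}\label{thm:wrapper}
Consider system~\eqref{eq:system}, and assume:
\begin{enumerate}[label=$(\mathrm A_{\arabic*})$,leftmargin=2.5em]
\item\label{a1} $|f(s,a)|\le F$ for all $s,a$.
\item\label{a2} The noise is standard Gaussian, or else $\chi$ has the following properties. It is $C^2$ on $\R^{2d}$ with bounded Hessian, it is even in $\xi$, it vanishes for $|\xi|\ge R$, and $\inf_s\chi(s,0)>0$.
\end{enumerate}
There is a constant $C$, depending only on $d$, $F$ and the constants in~\ref{a2}, such that the following claims hold for every initial state, all inputs of Algorithm~\ref{alg:wrapper}, all $h\in(0,1]$ and all $n\ge\ell$.
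\begin{enumerate}[label=$(\mathrm C_{\arabic*})$,leftmargin=2.5em]
\item\label{c1} \textit{(Share of control)}
\[
\E N_n/n\le C\sqrt{\Delta\,(1+1/T)} .
\]
\item\label{c2} \textit{(Effect on the trajectory)} The total variation distance between the laws of $(S_0,\dots,S_n)$ under the wrapper and under the critic-free wrapper satisfies
\[
\dtv\le C\bigl(\Delta\,T(1+T)\bigr)^{1/4}.
\]
\item\label{c3} \textit{(Effect on the reward)} Let $|r|\le1$, and let $J$ and $J^0$ be the expectations of $\frac1n\sum_{t<n}r(S_t,A_t)$ under the two wrappers. Then $|J-J^0|\le2\E N_n/n+2\dtv$. If $\chi$ does not depend on $s$, then also
\[
|J-J^0|\le2\E N_n/n+C(1+T)\sqrt\Delta .
\]
\end{enumerate}
\end{theorem}

The critic may be discontinuous, and it may be chosen with full knowledge of $h$, the system and both policies.

The assumptions can be localized. If a system agrees on a region with one that satisfies them, then \ref{c1} and \ref{c2} hold for the trajectory stopped on leaving that region. This covers the approach to a goal set near which the noise fades.

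\begin{proof}
We construct a reference kernel, count records by blocks, and then deduce the three claims. The letters $c,C$ denote positive constants with the stated dependence. Translate the initial state to $0$, put $X_t=S_t/\sqrt h$, and regard $\crit$ as a function of $X_t$. Given $X_t=x$ and $A_t=a$, the density of $X_{t+1}$ is
\[
q_{x,a}(x+\zeta)=\chi\bigl(\sqrt h\,x,\ \zeta-\sqrt h f(\sqrt h\,x,a)\bigr).
\]
Under any policy, the density of $X_{t+1}$ given the state history is a mixture of the densities $q_{X_t,a}$ over $a$. Write $D(q\,\|\,q')=\int q\log(q/q')$.

\begin{proposition}\label{prop:kernel}
There is a symmetric kernel $k$ with $0\le k\le C$ and $\int k(x,x')\,dx'\le1$ such that:

(a) $k(x,x')\ge c$ whenever $|x-x'|\le c$.

(b) $D(q\,\|\,k(x,\cdot))\le Ch$ for every $x$ and every mixture $q$ of the densities $q_{x,a}$.
\end{proposition}

\begin{whiteproof}
By convexity it suffices to prove (b) for $q=q_{x,a}$. In the Gaussian case take $k(x,x')=\chi(x'-x)$, for which $D\le hF^2/2$. Otherwise define
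\[
\tilde k(x,x+\zeta):=\chi\bigl(\sqrt h\,(x+\zeta/2),\zeta\bigr)+h\,\mathbf 1\{|\zeta|\le R+F\}.
\]
This kernel is symmetric because $\chi$ is even in $\xi$. Expand $\chi$ in its first argument about $\sqrt h\,x$. The linear term is odd in $\zeta$, so $|\int\tilde k(x,\cdot)-1|\le C_0h$. Put $k=\tilde k/(1+C_0h)$. The Hessian bound and the support condition make $\chi$ bounded and Lipschitz, which gives $k\le C$ and (a).

Let $C_1$ bound the norm of the Hessian. Evaluating $\chi\ge0$ at $w-\nabla\chi(w)/C_1$ gives Glaeser's inequality~\cite{glaeser},
\begin{equation}\label{eq:glaeser}
|\nabla\chi(w)|^2\le2C_1\chi(w),\qquad w\in\R^{2d}.
\end{equation}
Both $q$ and $\tilde k$ vanish outside the ball $|\zeta|\le R+F$. Inside it, expand $q$ about $w=(\sqrt h(x+\zeta/2),\zeta)$ to get
\[
|q-\tilde k|\le C\sqrt{h\chi(w)}+Ch\le C\sqrt{h\tilde k}.
\]
Since $\log x\le x-1$, it follows that
\[
D(q\,\|\,\tilde k)\le\int\frac{(q-\tilde k)^2}{\tilde k}+\int(q-\tilde k)\le Ch .
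\]
Passing from $\tilde k$ to $k$ adds at most $C_0h$.
\end{whiteproof}

Schur's test gives $\|K\|\le1$. Let $k_t:=K^{t-1}k(0,\cdot)$ be the $t$-step kernel from the origin.

\begin{proposition}\label{prop:nash}
For $t\ge1$, $\|k_t\|^2\le Ct^{-d/2}$.
\end{proposition}

\begin{whiteproof}
We follow Nash's argument~\cite{nash}. By Proposition~\ref{prop:kernel}(a), $k(x,x')\ge\eta\,\omega(x-x')$, where $\eta\in(0,1)$ is a constant and $\omega$ is the uniform density on a fixed centered ball. By Schur's test, the difference of these kernels has norm at most $1-\eta$. By convexity,
\[
\|k_{t+1}\|^2\le\eta\|\omega*k_t\|^2+(1-\eta)\|k_t\|^2 .
\]
Put $\alpha_t=\|k_t\|^2$, so that $0<\alpha_t\le\alpha_1\le C$. The Fourier transforms satisfy $|\widehat{k_t}|\le1$ and $1-|\widehat\omega(\zeta)|^2\ge c\min\{1,|\zeta|^2\}$. Plancherel's theorem gives, for $0<\varrho\le1$,
\[
\alpha_t-\alpha_{t+1}\ge c\varrho^2(\alpha_t-C\varrho^d).
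\]
Taking $\varrho$ to be a small multiple of $\alpha_t^{1/d}$ yields $\alpha_{t+1}\le\alpha_t(1-c\alpha_t^{2/d})$. Hence $\alpha_{t+1}^{-2/d}\ge\alpha_t^{-2/d}+2c/d$.
\end{whiteproof}

Divide time into the blocks $\mathcal B_j=\{j\ell+1,\dots,(j+1)\ell\}$, $j\ge0$. Call a block \emph{active} if it contains a record.

\begin{proposition}\label{prop:blocks}
Under any policy and for any integer $L\ge1$, the expected number of active blocks $\mathcal B_j$ with $L\le j<2L$ is at most $C\sqrt{L(1+L\ell h)}$.
\end{proposition}

\begin{whiteproof}
Put $t_0=L\ell$ and $\kappa=1+t_0h$. If $\kappa>L/2$, the trivial bound $L$ suffices. Otherwise let $b^2=\kappa/L\le1/2$ and $z=1-b^2$.

Define $[\Theta]$ and $\star$ as in Theorem~\ref{thm:records}, but for paths made of whole blocks. A path $(x_0,\dots,x_{m\ell})$ now has the factor $z^m$, and it is split only at multiples of $\ell$. The rules~\eqref{eq:rules} remain valid. For such a path let
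\[
Y_j=\max\{\crit(x_t):(j-1)\ell\le t\le j\ell\},\qquad1\le j\le m .
\]
Reversing the path reverses the sequence $Y$. Let $M'_m$ be the number of records of $Y$. Let $\Gamma$ be the indicator that $m\ge1$ and that $m$ is a record of $Y$.

The function $\Gamma\star\Gamma^{\rev}$ counts the $j\in[1,m-1]$ for which $Y_j$ exceeds all earlier terms and $Y_{j+1}$ exceeds all later terms. If both $j$ and some $j'>j+1$ were counted, then $Y_{j+1}>Y_{j'}>Y_{j+1}$. Thus $\Gamma\star\Gamma^{\rev}\le2$ and $\|[\Gamma]\|\le\sqrt2/b$. Strictly increasing tuples of records give $\binom{M'}{i}\le\Gamma^{\star i}\star1$, so
\[
\bigl\|[(1+b/3)^{M'}]\bigr\|\le b^{-2}\sum_{i\ge0}(\sqrt2/3)^i\le2b^{-2}.
\]

Apply this to the part of the trajectory that starts at time $t_0$. Let $\psi(x)=\exp(-|x|^2/t_0)$, so that $\|k_{t_0}\|\|\psi\|\le C$ by Proposition~\ref{prop:nash}. Let $Q'_m$ be the density of $(X_1,\dots,X_{t_0+m\ell})$, and put
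\[
W'_m=\psi(x_{t_0+m\ell})\prod_{t<t_0+m\ell}k(x_t,x_{t+1}),\qquad x_0=0.
\]
Integrating out $x_1,\dots,x_{t_0-1}$ produces $k_{t_0}(x_{t_0})$. Therefore
\begin{equation}\label{eq:blockmgf}
\sum_{m\ge0}z^m\int(1+b/3)^{M'_m}W'_m\le Cb^{-2}.
\end{equation}

The noise is a martingale difference sequence, so $\E|X_t|^2\le C(t+t^2h)$. Together with Proposition~\ref{prop:kernel}(b), this gives $\E\log(Q'_m/W'_m)\le C\kappa$ for $m<2L$. Draw $m$ uniformly from $\{L,\dots,2L-1\}$, independently of the process, and apply Jensen's inequality to~\eqref{eq:blockmgf} as in~\eqref{eq:jensen}. Since $M'_m\ge M'_L$,
\[
\log(1+b/3)\,\E M'_L\le C\kappa+2L\log\frac1{1-b^2}+\log\frac C{Lb^2}\le C\kappa .
\]
As $\log(1+b/3)\ge b/4$, we obtain $\E M'_L\le C\sqrt{L\kappa}$. Finally, if $\mathcal B_j$ is active and $L\le j<2L$, then $j-L+1$ is a record of $Y_1,\dots,Y_L$.
\end{whiteproof}

For~\ref{c3}, let $V_t(x)$ be the expectation of $\frac1n\sum_{j=t}^{n-1}r(S_j,A_j)$ under the critic-free wrapper started from $X_t=x$. Set $V_t=0$ for $t\ge n$. Note that $|V_t|\le1$.

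\begin{proposition}\label{prop:lip}
If $\chi$ does not depend on $s$, then the largest Lipschitz constant $\Lambda$ of the functions $G_t:=\chi*V_{t+1}$ is at most $C\sqrt{(1+T)/n}$.
\end{proposition}

\begin{whiteproof}
The score $\nabla\log\chi(\xi)$ has mean zero and second moment at most $C$. In the non-Gaussian case this follows from~\eqref{eq:glaeser}. For bounded $w$ and each $i\le j$,
\[
\nabla(\chi^{*j}*w)(x)=-\E\bigl[w(x+\xi_1+\dots+\xi_j)\nabla\log\chi(\xi_i)\bigr].
\]
Averaging over $i$ bounds this gradient by $C_2j^{-1/2}\sup|w|$. In particular, $\Lambda<\infty$. By the Bellman equation, $e_t:=V_t-G_t$ satisfies $|e_t|\le1/n+\sqrt hF\Lambda$. Iteration gives, for $m\ge1$,
\[
G_t=\chi^{*m}*V_{t+m}+\sum_{j=1}^{m-1}\chi^{*j}*e_{t+j}.
\]
Hence $\Lambda\le C_2m^{-1/2}+2C_2\sqrt{m-1}\,(1/n+\sqrt hF\Lambda)$. Choose $m=\min\{n,\lceil c/h\rceil\}$ with $2C_2F\sqrt c\le1/2$. Then $\Lambda\le C(n^{-1/2}+\sqrt h)$.
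\end{whiteproof}

\textit{Conclusion of the proof of Theorem~\ref{thm:wrapper}.}
Sum Proposition~\ref{prop:blocks} over the powers of two $L<n/\ell$, and add the block $\mathcal B_0$. Under any policy,
\begin{equation}\label{eq:active}
\E\,\#\{j<n/\ell:\mathcal B_j\text{ is active}\}\le C\sqrt{(1+T)\,n/\ell}.
\end{equation}
Every pass lies in an active block, and the passes in one block grant at most $2\ell$ steps. Thus, again under any policy,
\begin{equation}\label{eq:N}
\E N_n\le C\sqrt{\ell n(1+T)} .
\end{equation}
This proves Claim~\ref{c1}.

For Claim~\ref{c2}, let $q_t$ and $q_t^0$ be the densities of $X_{t+1}$ given the state history under the two wrappers. They agree when $I_t=0$. Since $\int k(x,\cdot)\le1$, any probability density $q$ satisfies
\[
D(q\,\|\,k)\ge2-2\int\sqrt{qk}\ge\int(\sqrt q-\sqrt k)^2 .
\]
Let $\bar q_t=(q_t+q_t^0)/2$. By Proposition~\ref{prop:kernel}(b) and the triangle inequality in $L^2$, both $D(q_t\|\bar q_t)$ and $D(q_t^0\|\bar q_t)$ are at most
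\[
\int\frac{(q_t-q_t^0)^2}{2(q_t+q_t^0)}\le\int\Bigl(\sqrt{q_t}-\sqrt{q_t^0}\Bigr)^2\le ChI_t .
\]
Consider the path law with conditional densities $\bar q_t$. By the chain rule and~\eqref{eq:N}, the law of either wrapper has relative entropy at most $C\sqrt{\Delta T(1+T)}$ with respect to it. Two applications of Pinsker's inequality prove the claim.

For Claim~\ref{c3}, let $r_t^0(s)$ be the mean reward of the critic-free wrapper in state $s$ at time $t$. Given the state history, the mean reward of the wrapper differs from $r_t^0(S_t)$ by at most $2I_t$. The two expectations of $\frac1n\sum_t r_t^0(S_t)$ differ by at most $2\dtv$. This gives the first bound. For the second, write, under the wrapper,
\[
J-J^0=\sum_{t<n}\E\bigl[r(S_t,A_t)/n+V_{t+1}(X_{t+1})-V_t(X_t)\bigr].
\]
Given the state history, a summand has mean zero if $I_t=0$. Otherwise its mean is at most $2/n+2\sqrt hF\Lambda$ in absolute value. Proposition~\ref{prop:lip} and~\eqref{eq:N} finish the proof.
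\end{proof}

\begin{corollary}\label{cor:bm}
Let $B$ be a Brownian motion in $\R^d$, and let $\crit$ be continuous. Almost surely, the set
\[
\{t\in(0,1]:\crit(B_t)>\crit(B_{t'})\text{ for all }0\le t'<t\}
\]
has upper Minkowski dimension at most $1/2$.
\end{corollary}

\begin{proof}
Suppose that $(j2^{-i},(j+1)2^{-i}]$ meets the set. Then $\crit(B)$ takes a value there that exceeds its maximum over $[0,j2^{-i}]$. Sample $B$ with period $h=2^{-i}/\ell$. By continuity, $\mathcal B_j$ is active for all large $\ell$. By~\eqref{eq:active} and Fatou's lemma, the expected number of such intervals is at most $C2^{i/2}$. By Markov's inequality and the Borel--Cantelli lemma, their number is at most $i^22^{i/2}$ for all large $i$.
\end{proof}

\section{ENVIRONMENTS}\label{sec:env}

Both environments have standard Gaussian noise and use the conservative mode $\rho_t\equiv0$.

\subsection{Noisy Integrator}
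The scalar state follows
\[
S_{t+1}=S_t+hA_t+\sqrt h\,\xi_t,\qquad\crit(s)=s .
\]
The policies apply constant actions $a_b\ge a_f\ge0$. For the reward $r=s$, this critic is the exact discounted value of the base policy up to an increasing affine map. If the noise is removed and $0<\nu\le ha_f$, the test passes at every $t\ge1$.

\subsection{Double Integrator with Velocity Noise}
The state is $(x,w)$, with $w_0=1$, $|A_t|\le1$ and
\[
x_{t+1}=x_t+hw_t,\qquad w_{t+1}=w_t+hA_t+\sqrt h\,\xi_t .
\]
The critic is $\crit(x,w)=x$, and $\nu\le h/2$.

\section{ANALYTICAL RESULTS}\label{sec:results}

These environments show that the bounds cannot be improved. We use two forms of Sparre Andersen's theorem~\cite[Ch.~XII]{feller} for a real random walk with independent, identically distributed steps having a density. First,
\begin{equation}\label{eq:sa}
\sum_{t\ge0}\gamma^t\,\PP[t\text{ is a record}]=\exp\sum_{t\ge1}\frac{\gamma^t}t\PP[S_t>S_0].
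\end{equation}
Second, if the steps are symmetric, the maximum of $S_0,\dots,S_t$ is attained at time $t-j$ with probability $\beta_{t-j}\beta_j$, where $\beta_j=\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}$.

\begin{proposition}
If Theorem~\ref{thm:records} holds with $c_1+c_2\sqrt{H_\gamma}$ in the numerator, where $c_1,c_2\ge0$, then $c_1\ge1$ and $c_2\ge2$.
\end{proposition}

\begin{whiteproof}
Take the noisy integrator with $a_f=a_b=a$, $\gamma=1-h$, and a centered Gaussian initial density $p_0$ of variance $\lambda^2$. Use $\phi=\psi=\sqrt{p_0}$ and the driftless transition kernel. Then
\[
H_\gamma\le\frac{\gamma a^2}2+\frac{\E(S_\tau-S_0)^2}{4\lambda^2}.
\]
The last term vanishes as $\lambda\to\infty$, and $y=\sqrt{1-\gamma}\,\E M_\tau$ does not depend on $\lambda$. Hence $y\le c_1+c_2a/\sqrt2$.

For $a=0$, formula~\eqref{eq:sa} gives $y=1$, so $c_1\ge1$. For general $a$, let $\Phi$ be the standard normal distribution function. As $h\to0$, \eqref{eq:sa} and dominated convergence give
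\[
\log y\to\int_0^\infty e^{-u}\bigl(\Phi(a\sqrt u)-\tfrac12\bigr)\frac{du}u=\log\frac{a+\sqrt{a^2+2}}{\sqrt2}.
\]
The equality holds because both sides vanish at $a=0$ and have derivative $(a^2+2)^{-1/2}$. Letting $a\to\infty$ gives $c_2\ge2$.
\end{whiteproof}

\begin{proposition}
Take the noisy integrator with $a_f=0$, $a_b=1$, $T=1$ and $r(s,a)=a$. There are absolute constants $c,\Delta_0>0$ such that, whenever $\Delta\le\Delta_0$ and $\nu$ is small enough (depending on $n$ and $\ell$),
\[
J-J^0=\E N_n/n\ge c\sqrt\Delta,\qquad\dtv\ge c\Delta^{1/4}.
\]
\end{proposition}

\begin{whiteproof}
The equality holds because $A_t=I_t$. As $\nu\downarrow0$, the passes on each finite path become exactly its records at positive times. The path densities converge pointwise, hence in $L^1$, so it suffices to treat this limiting rule.

Let $\PP^0$ and $\E^0$ refer to the fallback, under which the walk is symmetric. For $\ell\le n/2$,
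\[
\bar N:=\E^0N_n=\sum_{t<n}\ \sum_{j<\min\{\ell,t\}}\beta_{t-j}\beta_j\asymp\sqrt{\ell n},
\]
so $h\bar N\asymp\sqrt\Delta$. A record after time $t$ is also a record of the walk restarted at $t$. Thus $\E^0[I_{t'}\mid S_0,\dots,S_t]\le\E^0I_{t'-t}$ for $t'\ge t+\ell$, and
\[
\E^0N_n^2\le2\bar N(\ell+\bar N)\le C\bar N^2 .
\]
The Paley--Zygmund inequality gives $\PP^0[N_n\ge\bar N/2]\ge c$. By~\ref{c2}, this event has probability at least $c/2$ under the wrapper when $\Delta$ is small. This proves the first bound.

The likelihood ratio of the wrapper with respect to the fallback is $\mathcal L=\exp(\sqrt hZ-hN_n/2)$, where $Z=\sum_{t<n}I_t\xi_t$ under $\PP^0$. The variable $Z$ can be realized as a Brownian stochastic integral with quadratic variation $N_n$. Hence $\E^0Z^2=\bar N$, and the Burkholder--Davis--Gundy inequality gives $\E^0Z^4\le C\bar N^2$. Therefore $\PP^0[Z^2\ge\bar N/2]\ge c$.

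By Markov's inequality, the event $hN_n>\sqrt{h\bar N}/2$ has $\PP^0$-probability at most $2\sqrt{h\bar N}$, which is below $c/2$ for small $\Delta$. So $|\log\mathcal L|\ge\sqrt{h\bar N}/4$ with $\PP^0$-probability at least $c/2$. The second bound follows from $\dtv=\frac12\E^0|\mathcal L-1|$.
\end{whiteproof}

Thus, on the noisy integrator with $T=1$ and small $\Delta$, the largest share of control over all critics and thresholds is $\Theta(\sqrt\Delta)$. The largest effect on the trajectory law is $\Theta(\Delta^{1/4})$, and the linear critic attains both orders.

The \textit{double integrator} shows that the noise must act in every direction. Let $T\le1/100$. By Kolmogorov's inequality, $w_t\ge1/2$ for all $t\le n$ with probability at least $1-0.01/0.49^2>0.95$. On this event the test passes at every step $1\le t\le n$, however small $h$ is. Likewise, Theorem~\ref{thm:wrapper} does not conflict with the experiments of~\cite{wrapper}, whose dynamics are deterministic. It leaves open the cases of asymmetric noise and of noise whose law depends on the action.

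\end{document}
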